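# The Relaxation Time of the Edge Perturbation Chain on Graphs and Binary Matrices

Claude

*Autonomous unpublished manuscript*

**Key Words:** Markov chain, degree sequence, binary matrices, P-stability, spectral gap

**Abstract:** The edge perturbation chain of Jerrum and Sinclair moves among the graphs that realize a given positive degree sequence or fall one edge short of it. Let $\rho$ be the number of states divided by the number of exact realizations. We determine the relaxation time of the chain, up to factors polynomial in the number of vertices, for every such sequence. For binary matrices it is $\rho^{1/2}$. For graphs it is the reciprocal of the probability that one specified vertex is short of an edge, and it lies between $\rho^{\theta}$ and $\rho^{1/2}$ for an absolute constant $\theta>0$. In both cases the chain is therefore rapidly mixing if and only if the degree sequences are P-stable.

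## 1. Introduction:

Let $\mathbf d$ be the degree sequence of a graph on $n$ vertices, none of them isolated. Two Markov chains are commonly used to draw a random graph with these degrees. Both also apply to binary matrices with given row and column sums, regarded as bipartite graphs.

The *interchange chain* replaces two edges by two others and preserves every degree. The *edge perturbation chain* of Jerrum and Sinclair [8] deletes an edge, lets the two resulting deficiencies wander from vertex to vertex, and eventually cancels them by inserting an edge. Its state space $\mathcal S$ is larger than the set $\mathcal G$ of realizations of $\mathbf d$. Put
$$\rho=|\mathcal S|/|\mathcal G|.$$
A family of sequences is *P-stable* if $\rho$ is bounded by a polynomial in $n$.

Krebs [10] treated the two chains side by side, using canonical paths. His bound for the interchange chain contains a ratio like $\rho$, and his bound for the perturbation chain assumes a numerical condition that implies P-stability. For the interchange chain no such restriction is needed. Fu, Qin and Wang [5] have proved rapid mixing for all binary matrices, and [11] does the same for all graphs.

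We ask what part $\rho$ really plays in the other chain. One run in $\rho$ ends in $\mathcal G$, so P-stability is clearly needed for rejection sampling; see Gao and Greenhill [6]. It has also been called a natural boundary for the chain [4]. But the rejection rate says nothing about the speed of convergence on $\mathcal S$. Amanatidis and Kleer [1] proved rapid mixing under the more restrictive hypothesis of strong stability. For the related chain on matchings, the bound of [7] involves the fourth power of the corresponding ratio, and Sinclair [12] reduced this to the first power. We know of no earlier lower bound for the perturbation chain in terms of $\rho$.

Let $\tau$ be the relaxation time of the perturbation chain. Our main results are Propositions 4, 9 and 11. For all binary matrices with positive row and column sums and $n$ lines in total,
$$n^{-C}\rho^{1/2}\le\tau\le n^{C}\rho^{1/2}.$$
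For all graphs with positive degrees,
$$n^{-C}\rho^{\theta}\le\tau\le n^{C}\rho^{1/2}.$$
Here $C$ and $\theta>0$ are absolute constants. For graphs we also identify $\tau$ itself up to polynomial factors, and we show that no single power of $\rho$ describes it.

The square root has a simple explanation. The two deficiencies are drawn to the vertices of largest degree, and the odds against their meeting are about $\rho$. To alter any given edge, one of them need only travel half way.

Section 2 fixes notation and quotes two theorems. Section 3 treats graphs, by lemmas that apply to matrices as well. Section 4 proves the square root law for matrices. Section 5 proves a counting inequality for binary matrices that runs opposite to log-concavity, deduces the lower bound $\rho^\theta$, and ends with two examples. The upper bounds on $\tau$ use [5] and [11]; the lower bounds do not.

## 2. Some Definitions:

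Let $V$ be a set of $n\ge2$ vertices. In the *graph case*, $K$ is the complete graph on $V$, and $V$ forms a single class. In the *matrix case*, $V$ consists of two classes, the rows and the columns, and $K$ is the complete bipartite graph between them. Vertices in the same class are *alike*. Let $\mathcal G(\mathbf k)$ be the set of subgraphs of $K$ with degree vector $\mathbf k$. We write $e_x$ for a unit vector and $\oplus$ for symmetric difference.

Fix a positive vector $\mathbf d$ with $\mathcal G=\mathcal G(\mathbf d)\neq\emptyset$. Put $\mathcal G_{xy}=\mathcal G(\mathbf d-e_x-e_y)$, allowing $x=y$, and let $\mathcal S$ be the union of $\mathcal G$ and all the $\mathcal G_{xy}$. In the matrix case this is the set $\mathfrak A\cup\mathfrak A'$ of [10]. A vertex $x$ is *deficient* if its degree is below $d_x$. Let $\mathcal S_x$ be the set of states in which $x$ is deficient, and put
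$$p(x)=|\mathcal S_x|/|\mathcal S|.$$

We use the chain in the form given in [1]. It holds with probability $1/2$. Otherwise it picks a uniform ordered pair $(x,z)$ with $xz\in K$ and acts on the current state $G$ as follows.

*i.* When $G\in\mathcal G$ and $xz\in G$, the edge $xz$ is deleted.

*ii.* When $x$ is deficient and $xz\notin G$, the edge $xz$ is inserted. If $z$ then has degree above $d_z$, a uniformly chosen edge at $z$ is deleted.

*iii.* Otherwise $G$ is kept.

A transition between distinct states is a *move*. If a move changes the pair $xz$, then $x$ or $z$ is deficient either before or after it.

Write $X\preceq Y$ if $X\le n^CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\preceq X$. Two graphs are *near* each other if they differ in at most an absolute constant number of edges. If every member of $\mathcal X$ is near a member of $\mathcal Y$, then $|\mathcal X|\preceq|\mathcal Y|$.

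Let $\beta_1$ be the subdominant eigenvalue, and let $\tau=(1-\beta_1)^{-1}\geq 1$. Put
$$Q_{\mathcal X}(f)=\min_c\sum_{G\in\mathcal X}(f(G)-c)^2,\qquad D(f)=\sum_{\text{moves }\{G,G'\}}(f(G)-f(G'))^2 .$$
The chain is symmetric, and each move has probability at least $1/(2n^3)$. So the variational principle gives
$$\tau\asymp\max_f\, Q_{\mathcal S}(f)/D(f),\tag{1}$$
the maximum being over non-constant $f$. Since $\log|\mathcal S|\le n^2$, the total variation mixing time is also $\asymp\tau$.

An *interchange* replaces $G$ by $G\oplus C$, where $C$ is a 4-cycle of $K$ whose edges are alternately in and out of $G$.

**Theorem 1.** *In both cases, for every non-empty $\mathcal G(\mathbf k)$ and every $f$,*
$$Q_{\mathcal G(\mathbf k)}(f)\preceq\sum (f(G)-f(G^*))^2,$$
*where the sum is over the pairs in $\mathcal G(\mathbf k)$ related by an interchange.*

**Proof:** By Theorem 2.2 of [5], the lazy interchange chain on $n_1\times n_2$ matrices with any feasible margins has spectral gap at least $\binom{n_1}2^{-1}\binom{n_2}2^{-1}$. By the main theorem of [11], the lazy interchange chain on the graphs with any graphical degree sequence has mixing time at most $2n^8$, and hence relaxation time $O(n^8)$. Apply the variational principle to these chains. ∎

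**Theorem 2.** *Let $\Phi$ be a product of linear forms with non-negative coefficients. If a partial derivative $\partial^{\mathbf k}\Phi$ has degree two, then its Hessian has at most one positive eigenvalue.*

**Proof:** Such a product is homogeneous and stable, hence Lorentzian. See Brändén and Huh [2], Section 2. ∎

Let $x\neq y$ be alike. A *pivot from $x$ to $y$ about $z$* inserts a missing edge $xz$ and deletes an existing edge $yz$. It raises the degree of $x$ and lowers that of $y$.

Order each class by non-increasing $d$. The *top pair* $\{a,b\}$ consists of the first two vertices in the graph case, and of the first row and first column in the matrix case. Put $\mathcal T=\mathcal G_{ab}$.

**Lemma 3.**

*(i) If $x,y$ are alike, any subgraph of $K$ admits at least $\deg y-\deg x$ pivots from $x$ to $y$.*

*(ii) In a state of $\mathcal S$, any pivot from a deficient vertex can be made in at most two moves.*

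*(iii) $1/\rho\preceq p(x)$ for all $x$. If $x,y$ are alike and $d_x\le d_y$, then $p(x)\preceq p(y)$.*

*(iv) If $y$ is first in its class and $xy\in K$, then every member of $\mathcal S_x$ is near $\mathcal G_{xy}$. Hence $|\mathcal S_x|\asymp|\mathcal G_{xy}|$.*

*(v) Every state is within a bounded number of moves of $\mathcal T$. Hence $|\mathcal S|\asymp|\mathcal T|$.*

**Proof:** For (i), compare the neighbors of $x$ and $y$ outside $\{x,y\}$. In (ii), the pivot is one move unless $z$ is deficient. In that event, inserting $xz$ leads to $\mathcal G$, and $yz$ is deleted next.

By (i), a deficiency at $v$ can be passed to any non-deficient vertex $y$ of the same class with $d_y\ge d_v$. This gives (iv) and the second part of (iii). For the first part, delete an edge at $x$ from a member of $\mathcal G$.

The same observation gives (v), after deleting an edge if the state is in $\mathcal G$. The only exception is a graph with both deficiencies at vertex 1. There vertex 1 has a non-neighbor $z$, and $z$ has a neighbor, so a preliminary pivot about $z$ moves one deficiency away. ∎

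## 3. Edge Perturbations of Graphs:

In the graph case, let $d_1\ge\dots\ge d_n$, and put
$$m=\max\{i:d_i\ge i\},\qquad H=\{1,\dots,m\},\qquad L=\{m+1,\dots,n\}.$$
Then $L\ne\emptyset$, and $d_x\ge m\ge d_y$ for $x\in H$ and $y\in L$.

**Proposition 4.** *For every positive graphical sequence,*
$$\tau\asymp\frac1{p(m+1)}\preceq\rho^{1/2}.$$

**Proof:** We begin with four lemmas, which hold in the matrix case too. The first combines the complementary encoding of [7] and [10] with the random pairings of [9] and [3].

Let $G,F\subseteq K$ satisfy $\deg_F-\deg_G=e_s\pm e_c$, with $s\ne c$. Color $F\setminus G$ red and $G\setminus F$ blue. At each vertex, independently and uniformly, pair as many red edges as possible with blue edges. One red edge is left over at $s$, and one edge is left over at $c$.

Following the pairings from $s$ gives an alternating trail $s=v_0,v_1,\dots$ that ends at $c$. Its length is odd for the sign $+$ and even for the sign $-$. Let $G_i$ and $F_i$ be obtained from $G$ and $F$ by flipping the first $2i$ edges of the trail. Then $G_{i+1}$ arises from $G_i$ by a pivot from $v_{2i}$ to $v_{2i+2}$.

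**Lemma 5.** *Fix $s$ and $c$. For all $Z,W\subseteq K$,*
$$\sum_{(G,F)}P\big[(G_i,F_i)=(Z,W)\text{ for some }i\big]\preceq1 .$$

**Proof:** A contributing pair has $G\oplus F=Z\oplus W$. Let $u_y$ be the degree of $y$ in this graph. Each system of pairings has probability $1/\prod_y\lceil u_y/2\rceil!$. The system determines the trail, so together with $i$, $Z$ and $W$ it determines $G$ and $F$.

Every pair in the system joins an edge of $Z\setminus W$ to an edge of $W\setminus Z$, except possibly the pair at which the flipping stopped. Once this pair and the two unpaired edges are chosen, at most $\prod_y\lfloor u_y/2\rfloor!$ systems remain. ∎

**Lemma 6.** *Fix a vertex $x$. To each $G\in\mathcal T$ one can assign a random sequence of at most $n^2$ pivots, each from a deficient vertex, which leads from $G$ into $\mathcal S_x$. This can be done so that, for every state $Z$,*
$$\sum_{G\in\mathcal T}P[\text{the sequence from }G\text{ visits }Z]\preceq 1/p(x).$$

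**Proof:** We may assume that $x$ is not in the top pair. Name that pair so that $b$ is first in its class and $xb\in K$. Put $\mathbf k=\mathbf d-e_b$. Choose $F$ uniformly from $\mathcal G_{xb}$, and form the random trail from $a$ to $x$. With $v=v_{2i}$, we have
$$G_i\in\mathcal G(\mathbf k-e_v),\qquad F_i\in\mathcal G(\mathbf k-e_a-e_x+e_v).$$
Let $t$ be the first index with $k_{v_{2t}}\le k_x$. The sequence is $G_0,\dots,G_t$, followed, if $v_{2t}\ne x$, by a pivot from $v_{2t}$ to $x$. This last pivot exists by Lemma 3(i).

For $i<t$ we have $k_v>k_x$. So $F_i$ admits a pivot from $x$ to $v$, which takes it into $\mathcal T$. Thus these $F_i$ lie in a set of size $\preceq|\mathcal T|$. By Lemma 5 and Lemma 3(iv), the visits with $i<t$ contribute $\preceq|\mathcal T|/|\mathcal G_{xb}|\preceq1/p(x)$ to the sum. The remaining one or two states are near $G_{t-1}$, or near $G$ if $t=0$, so they obey the same bound. ∎

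Say that $x$ *serves* an interchange of $G$ on the cycle $C$ if $x$ lies on $C$, or if $xq\in K\setminus G$ for some vertex $q$ of $C$. Such a vertex will be used much as the spare rows and columns are used in [10].

**Lemma 7.** *Suppose that every interchange of every $G\in\mathcal T$ is served by a vertex of the non-empty set $X$. Then $\tau\preceq\max_{x\in X}1/p(x)$.*

**Proof:** Let $C=q_1q_2q_3q_4$, with $q_2q_3$ and $q_4q_1$ present. Suppose first that a deficient vertex $y$ serves this interchange in a state $Z$.

If $y$ is on $C$, we may take $y=q_1$. Pivot from $q_1$ to $q_3$ about $q_2$, and then from $q_3$ to $q_1$ about $q_4$. If $y$ is not on $C$, we may take $yq_2$ to be missing. Pivot from $y$ to $q_3$ about $q_2$, from $q_3$ to $q_1$ about $q_4$, and from $q_1$ to $y$ about $q_2$. Either way we arrive at $Z\oplus C$.

Now let $G\in\mathcal T$, and let $x\in X$ serve the interchange. Follow the sequence $G=Z_0,Z_1,\dots$ of Lemma 6. As long as no deficient vertex serves the interchange, the next pivot is neither from nor about a vertex of $C$. It therefore changes no edge of $C$ and inserts no edge at a vertex of $C$, so $x$ continues to serve. As $x$ is eventually deficient, we reach a first state $Z_j$ in which a deficient vertex serves. This gives the route
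$$Z_0,\ \dots,\ Z_j,\ \ Z_j\oplus C,\ \dots,\ Z_0\oplus C .$$
It takes $O(n^2)$ moves, and each state on it is near some $Z_i$.

Apply the Cauchy–Schwarz inequality along the route, take expectations, and sum over $G$ and its at most $n^4$ interchanges. Theorem 1 and Lemma 6 give
$$Q_{\mathcal T}(f)\preceq D(f)\max_{x\in X}1/p(x).$$
By Lemma 3(v), $Q_{\mathcal S}(f)\preceq Q_{\mathcal T}(f)+D(f)$. Now use (1). ∎

For a non-empty set $I$ of alike vertices, let $\mathcal B(I)$ be the union of $\mathcal G$ and the sets $\mathcal S_x$ for which $x$ is in the class of $I$ but not in $I$.

**Lemma 8.** *Let $I$ and $J$ be non-empty subsets of the classes of $a$ and $b$, respectively. Suppose that $a\in I$, and that $d_v\ge|J|$ for all $v\in I$. Then*
$$|\mathcal S|\,|\mathcal G|\preceq|\mathcal B(I)|\,|\mathcal B(J)|.$$

**Proof:** For $G\in\mathcal T$ and $F\in\mathcal G$, form the random trail $a=v_0,\dots,v_{2l+1}=b$. Take the largest $i\le l$ with $v_0,v_2,\dots,v_{2i}\in I$, and put $v=v_{2i}$.

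If $i<l$, then $G_{i+1}\in\mathcal B(I)$. If $i=l$, then adding the last edge of the trail takes $G_i$ into $\mathcal G$. So $G_i$ is near $\mathcal B(I)$.

The graph $F_i$ has degrees $\mathbf d-e_a+e_v$. If $v=a$, it is in $\mathcal G$. Otherwise $v$ has more than $|J|$ neighbors, and deleting an edge $vy$ with $y\notin J$ gives a member of $\mathcal S_y$. So $F_i$ is near $\mathcal B(J)$.

Sum Lemma 5 over all $Z$ near $\mathcal B(I)$ and all $W$ near $\mathcal B(J)$, and use $|\mathcal T|\asymp|\mathcal S|$. ∎

We return to the graph case. Put $\mathcal B=\mathcal B(H)$. Lemma 3(iii) gives $|\mathcal B|\asymp p(m+1)|\mathcal S|$. Lemma 8, with $a=1$ and $I=J=H$, then gives $1/p(m+1)\preceq\rho^{1/2}$.

A vertex of $L$ with a neighbor in $L$ must miss some vertex of $H$. Hence every interchange is served by a vertex of $H$, and Lemmas 7 and 3(iii) give $\tau\preceq1/p(m+1)$.

For the reverse inequality we make the following claim. *Every $G\in\mathcal S\setminus\mathcal B$ is near $\mathcal B$, or else near a state $G^*$ whose induced subgraph $G^*[L]$ differs from $G[L]$.* Both deficiencies of $G$ lie in $H$, and there are two cases.

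*i.* Suppose that $G$ has an edge $yy'$ inside $L$. Choose $x\in H$ not adjacent to $y$, insert $xy$, and delete $yy'$. If $x$ was deficient, we are in $\mathcal B$. If not, the degree of $x$ now exceeds that of $y'$ by at least two. So we may pivot from $y'$ to $x$ about a vertex other than $y$. The result has the degrees of $G$ and lacks the edge $yy'$.

*ii.* Suppose that $G$ has no edge inside $L$. Every graph satisfies
$$\sum_{x\in H}\deg x-\sum_{y\in L}\deg y=2\,\#\{\text{edges inside }H\}-2\,\#\{\text{edges inside }L\}.\tag{2}$$
The left side is smaller for $G$ than for a member of $\mathcal G$. Hence some $x,x'\in H$ are not adjacent in $G$. Each of the two that is not deficient has at least two neighbors in $L$. If at least one is deficient, insert $xx'$ and, if necessary, delete an edge from the other to $L$. This leads into $\mathcal B$. If neither is deficient, choose edges $xy$ and $x'y'$ with distinct $y,y'\in L$, and replace them by $xx'$ and $yy'$. This proves the claim.

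Partition $\mathcal S$ according to $G[L]$. If some part contains more than half of the states, call it $\mathcal U$. The claim then gives $|\mathcal S|\preceq|\mathcal B|+|\mathcal S\setminus\mathcal U|$. Otherwise let $\mathcal U$ be a union of parts containing between a quarter and three quarters of the states. In either case the indicator $f$ of $\mathcal U$ satisfies
$$|\mathcal S|\preceq|\mathcal B|+Q_{\mathcal S}(f).$$
A move that changes $G[L]$ begins or ends in $\mathcal B$, so $D(f)\preceq|\mathcal B|$. By (1), $|\mathcal S|\preceq\tau|\mathcal B|$, and Proposition 4 is proved. ∎

## 4. Edge Perturbations of Binary Matrices:

**Proposition 9.** *For all positive row and column sums that are realized by a binary matrix,*
$$\tau\asymp\rho^{1/2}.$$

**Proof:** Let the row sums be $r_1\ge r_2\ge\cdots$. Let $k$ be the last row with $p(k)\ge\rho^{-1/2}$, or put $k=1$ if there is none. Let $I$ consist of the first $k$ rows. By Lemma 3(iii) and (v), $p(x)\succeq\rho^{-1/2}$ on $I$. If $I$ contains every row, Lemma 7 gives $\tau\preceq\rho^{1/2}$.

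Otherwise let $J$ consist of the first $r_{k+1}$ columns. By Lemma 3(iii), $|\mathcal B(I)|\preceq\rho^{-1/2}|\mathcal S|$, and $|\mathcal B(J)|\preceq p(y)|\mathcal S|$ for each $y\in J$. So Lemma 8 gives $p(y)\succeq\rho^{-1/2}$ on $J$. A row outside $I$ with a 1 outside $J$ has a 0 in $J$. Thus every interchange is served by a vertex of $I\cup J$, and again $\tau\preceq\rho^{1/2}$.

For the lower bound, regard a binary matrix as an orientation of $K$. A 0 is an arc from its row to its column, and a 1 is an arc from its column to its row. Fixing the margins amounts to fixing the vector $\mathbf o$ of out-degrees. Let $N(\mathbf o)$ be the number of such orientations. When $N(\mathbf o)>0$, let $P$ and $E$ refer to a uniformly chosen one, and put
$$\varphi(u,v)=N(\mathbf o-e_u+e_v)/N(\mathbf o).$$
Part (ii) of the next lemma is an instance of the 2-Rayleigh property in [2].

**Lemma 10.** *Let $N(\mathbf o)>0$.*

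*(i) $P[u\to v]\le\varphi(u,v)$. If $\varphi(u,v)>0$, then every orientation with out-degrees $\mathbf o$ has a directed path from $u$ to $v$.*

*(ii) $\varphi(u,v)\varphi(v,w)\le2\varphi(u,w)$ for all $u,v,w$.*

*(iii) Let $u,v$ be alike, and put $\Delta=o_v-o_u$. As $y$ ranges over the other class, the numbers $P[v\to y]-P[u\to y]$ sum to $\Delta$, and no two of them have opposite signs.*

*(iv) If moreover $\Delta\ge1$, then $\varphi(v,u)\ge1$ and $1/\varphi(v,u)\le2\varphi(u,v)+1/\Delta$.*

**Proof:** (i) Reversing the arc $u\to v$ is an injection. Next, compare an orientation with one having out-degrees $\mathbf o-e_u+e_v$. The arcs of the first that are reversed in the second form a unit flow from $u$ to $v$.

(ii) We may assume that $v\ne u,w$ and that the left side is positive. Then $\mathbf k=\mathbf o-e_u-e_v\ge0$. The numbers $N(\cdot)$ are the coefficients of $\prod_{xy\in K}(z_x+z_y)$. By Theorem 2, the non-negative matrix
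$$A_{xy}=(\mathbf k+e_x+e_y)!\;N(\mathbf k+e_x+e_y)$$
has at most one positive eigenvalue. Since $A_{vv}>0$, it follows that $A_{vv}\,\xi^TA\xi\le(\xi^TAe_v)^2$ for every $\xi$. Taking $\xi=\alpha e_u+\alpha^{-1}e_w$ with $\alpha>0$ gives
$$2A_{vv}A_{uw}\le(\alpha A_{uv}+\alpha^{-1}A_{vw})^2 .$$
The infimum over $\alpha$ yields $A_{vv}A_{uw}\le2A_{uv}A_{vw}$. The product of the factorials on the left is at least that on the right, and (ii) follows.

(iii) Let $X$ count the paths $u\to y\to v$. There are then $X+\Delta$ paths $v\to y\to u$. Condition on the set of midpoints of all these paths, and on all arcs not on them. The midpoints of the second kind form a uniform subset of size $X+\Delta$ in a set of size $2X+\Delta$. This proves (iii).

(iv) Reversing a path $v\to y\to u$ gives out-degrees $\mathbf o-e_v+e_u$, and the result has $X+1$ paths from $u$ to $v$ of length two. Double counting, and the same argument with $u$ and $v$ exchanged, give
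$$\varphi(v,u)\ge E\,\frac{X+\Delta}{X+1},\qquad \varphi(u,v)\ge E\,\frac{X}{X+\Delta+1}.\tag{3}$$
So $\varphi(v,u)\ge1$. By Jensen's inequality,
$$1/\varphi(v,u)\le E\,\frac{X+1}{X+\Delta}\le2\varphi(u,v)+1/\Delta.\qquad∎$$

Now let $\mathbf o$ correspond to $\mathcal T$, with $a$ the first row and $b$ the first column. By Lemma 3,
$$\varphi(a,b)\asymp1/\rho,\qquad p(u)\asymp\varphi(a,u)\ \text{ for rows }u,\qquad p(y)\asymp\varphi(y,b)\ \text{ for columns }y.\tag{4}$$
We may assume that $\varphi(a,b)<1/2$, since otherwise $\rho\preceq1\le\tau$. Put $\sigma=\varphi(a,b)^{1/2}$.

In each member of $\mathcal T$, choose a shortest directed path from $a$ to $b$. It has an arc $x\to z$ with
$$\varphi(a,x)\ge\sigma>\varphi(a,z).$$
By Lemma 10(i), with probability at least $1/2$ the path has three or more arcs. Any three consecutive arcs of a shortest path lie on a directed 4-cycle, since the arc joining their ends must point backwards.

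Hence there is a fixed pair $x,z$ as above such that, with probability $\succeq1$, the arc $x\to z$ is present and lies on a directed 4-cycle. Reversing this cycle shows that $P[z\to x]\succeq1$ as well. Let $f$ be the matrix entry in position $xz$. Then $Q_{\mathcal S}(f)\ge Q_{\mathcal T}(f)\succeq|\mathcal S|$.

Since $\varphi(x,z)\succeq1$, Lemma 10(ii) gives $\varphi(a,x)\asymp\varphi(a,z)\asymp\sigma$. A second application shows that $\varphi(x,b)$ and $\varphi(z,b)$ are both $\preceq\varphi(a,b)/\sigma=\sigma$. By (4), $p(x)$ and $p(z)$ are both $\preceq\sigma$. Therefore $D(f)\preceq\sigma|\mathcal S|$, and (1) gives $\tau\succeq1/\sigma\asymp\rho^{1/2}$. ∎

**Remark:** The slowly relaxing function here is a single entry of the matrix. By contrast, the interchange chain with the same margins has polynomial relaxation time [5].

## 5. The Necessity of Stability:

It remains to show that, for graphs, a large $\rho$ forces $p(m+1)$ to be small. Lemma 8 is an inequality of log-concave type, and we now need one in the opposite direction.

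**Proposition 11.** *There is an absolute constant $\theta>0$ such that $\tau\succeq\rho^{\theta}$ for every positive graphical sequence.*

**Proof:** The main step concerns binary matrices. If no unit transfer between two margins makes the number of matrices much larger, then none makes it much smaller without making it zero.

**Lemma 12.** *There is an absolute constant $B$ with the following property. Let $N(\mathbf o)>0$, and let $\kappa\geq 1$ be the maximum of $\varphi(u,v)$ over alike $u,v$. Then every non-zero value $\varphi(s,c)$ satisfies $\varphi(s,c)\succeq\kappa^{-B}$.*

**Proof:** Call $h(x)=-\log_2\varphi(s,x)\in(-\infty,\infty]$ the *height* of $x$. Then $h(s)=0$; put $g=h(c)$. By Lemma 10(i) and (ii), whenever $h(x)$ is finite,
$$P[x\to y]\le\varphi(x,y)\le2^{1+h(x)-h(y)}.\tag{5}$$
Every orientation has a path from $s$ to $c$. Thus, for $0\le t<g$,
$$\sum_{xy\in K:\ h(x)\le t<h(y)}2^{1+h(x)-h(y)}\ge1.\tag{6}$$

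Put $\Lambda=4000$ and $w^*=\lceil\Lambda\log_2n\rceil$. We may assume that $g>8w^*$. Fix $t\in[4w^*,g-4w^*]$. Let $w=w(t)$ be the least integer $w\ge\Lambda$ such that
$$\#\{x:|h(x)-t|\le W\}\le2^{W/\Lambda}\quad\text{for all integers }W\ge w .$$
Then $w\le w^*$. Put $\lambda=\lceil9w/\Lambda\rceil\le10w/\Lambda$.

We first show that if $|t'-t|\le3w$, then $(t'-\lambda,t'+\lambda)$ contains the heights of both a row and a column. Otherwise every pair in the sum (6) for $t'$ has $h(y)-h(x)\ge\lambda$. If this difference lies in $[j,j+1)$, then both heights are within $3w+j+1$ of $t$. So the sum is at most
$$\sum_{j\ge\lambda}2^{1-j+2(3w+j+1)/\Lambda}\le5\cdot2^{6w/\Lambda-0.99\lambda}\le5\cdot2^{-2.9}<1,$$
which contradicts (6).

It follows that at least $\Lambda/10=400$ vertices of each class have heights in $[t-w,t+w]$. The total number with heights there is at least $2^{(w-1)/\Lambda}$. This holds by the minimality of $w$ if $w>\Lambda$, and trivially if $w=\Lambda$. So one class has
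$$q\ge\max\{400,\,2^{w/\Lambda-2}\}\ge10\cdot2^{w/(2\Lambda)}$$
such vertices. Choose $u,v$ in the other class with $h(u)\in[t-3w,t-2w]$ and $h(v)\in[t+2w,t+3w]$.

By (5), each of the $q$ vertices $y$ has $P[v\to y]-P[u\to y]\ge1-2^{2-w}\ge1/2$. Lemma 10(iii) gives $o_v-o_u\ge q/2$. Then Lemma 10(iv) and (5) give $1/\varphi(v,u)\le2^{2-4w}+2/q$, so that
$$\varphi(v,u)\ge4\cdot2^{w/(2\Lambda)}.\tag{7}$$

Now let $t$ vary. By the Vitali covering lemma, there are finitely many disjoint intervals $[t-3w(t),t+3w(t)]$ of total length at least $(g-8w^*)/3$. Keep those for which $u,v$ are rows, or those for which they are columns, whichever have the greater total length. We obtain alike vertices with
$$0<h(u_1)<h(v_1)<h(u_2)<\dots<h(v_j),$$
and the corresponding values of $w$ satisfy $\sum_iw_i\ge(g-8w^*)/36$.

We have $o_{u_{i+1}}>o_{v_i}$. Otherwise Lemma 10(iv), applied to the vector $\mathbf o-e_s+e_{v_i}$, would give $h(u_{i+1})\le h(v_i)$. Therefore $\varphi(u_{i+1},v_i)\ge1$.

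Apply Lemma 10(ii) along $v_j,u_j,v_{j-1},\dots,u_1$. The $2j-2$ factors of 2 that are lost are covered by the $j$ factors of 4 in (7). Hence
$$\kappa\ge\varphi(v_j,u_1)\ge2^{(g-8w^*)/(72\Lambda)} .$$
As $2^{8w^*}\preceq1$, the lemma holds with $B=72\Lambda$. ∎

Return to the graph case, and put $\ell=m+1$. We shall use the following consequence of Lemma 3(i).

$(*)$ A graph with degrees $\mathbf d+e_z-e_\ell$, where $z\in H$, is one pivot away from $\mathcal G$.

Divide $\mathcal G_{1\ell}$ into blocks according to the pair $(G[H],G[L])$. Within a block, the edges between $H$ and $L$ range over all binary matrices with certain margins $\mathbf k-e_1$. For $x\in H$, let $\mathcal C_x\subseteq\mathcal G_{x\ell}$ consist of the graphs with the same $G[H]$ and $G[L]$ and with margins $\mathbf k-e_x$. Among the $u\in H$ with $\mathcal C_u\ne\emptyset$, choose one with $k_u$ least. Put
$$M_0=|\mathcal C_u|,\qquad M_1=|\mathcal C_1|,\qquad M_2=\kappa M_1,$$
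where $\kappa$ is computed for the margins $\mathbf k-e_1$. Since $M_0/M_1=\varphi(1,u)$, Lemma 12 gives
$$M_1\preceq M_0^{\theta}M_2^{1-\theta},\qquad\theta=1/(B+1).\tag{8}$$

*Every $G\in\mathcal C_u$ is near $\mathcal G$.* Comparison with a member of $\mathcal G$ gives an alternating trail from $u$ to $\ell$ that begins and ends with edges missing from $G$. Take its longest initial segment that uses only pairs between $H$ and $L$, and let $x$ be the last vertex of $H$ on this segment. Flipping the trail up to $x$ shows that $\mathcal C_x\ne\emptyset$, so $k_x\ge k_u$.

The next pair $xy$ on the trail is missing from $G$. If $x\neq u$, a single pivot in $G$ from $u$ to $x$, about a vertex of $L$, takes us into $\mathcal C_x$. It leaves $xy$ missing and $G[L]$ unchanged. Now insert $xy$. There are three possibilities.

*i.* The trail ends at $y=\ell$. Then we are in $\mathcal G$.

*ii.* $y\in H$. Then $(*)$ applies.

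*iii.* The trail continues along an edge $yy'$ inside $L$. Delete this edge. Now $y'$ has degree below $m$, so we can join it to a new neighbor in $H$, and then $(*)$ applies.

*The graphs counted by $M_2$ are near $\mathcal S$.* They have the given $G[H]$ and $G[L]$, and degrees $\mathbf d-e_1-e_\ell+e_x-e_y$, with $x,y$ both in $H$ or both in $L$. If $x\in\{1,\ell,y\}$, they are already in $\mathcal S$. Otherwise, if $x\in H$, pivot from $\ell$ to $x$. If $x\in L$, then $y$ has degree below $m$. Join $y$ to a new neighbor $z\in H$, pivot from $\ell$ to $z$, and delete an edge at $x$. In each case we arrive in $\mathcal S$.

Different blocks give disjoint sets of graphs. Summing over the blocks, we find $\sum M_0\preceq|\mathcal G|$ and $\sum M_2\preceq|\mathcal S|$. By (8) and Hölder's inequality,
$$|\mathcal G_{1\ell}|\preceq|\mathcal G|^{\theta}|\mathcal S|^{1-\theta}.$$
So $p(\ell)\preceq\rho^{-\theta}$ by Lemma 3(iv), and Proposition 4 completes the proof. ∎

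Propositions 4, 9 and 11 together give the following.

**Corollary 13.** *On a family of positive graphical sequences, or of positive feasible row and column sums, the edge perturbation chain has mixing time polynomial in $n$ if and only if the family is P-stable.*

Finally, we show that for graphs the upper exponent cannot be lowered, while the lower exponent cannot be raised to meet it.

**Proposition 14.** *In the graph case there are two families of degree sequences, each with $\log\rho/\log n\to\infty$, such that $\tau=\rho^{1/2-o(1)}$ on the first and $\tau\le\rho^{1/2-\varepsilon}$ on the second, for a fixed $\varepsilon>0$.*

**Proof:** Let $t$ be large. Begin with the $t\times t$ staircase matrix, which has a 1 in position $(i,j)$ when $i+j\le t+1$. Subtract 1 from a largest row sum and from a largest column sum, and do this $k$ times in succession, where $k\le t^{1/4}+2$. Let $N_k$ count the matrices with the resulting margins. It is positive by Lemma 3(v).

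Join the rows into a clique, and let $\mathbf d^{(k)}$ be the degree sequence obtained. Here $n=2t$, and we may take $H$ to be the set of rows. By (2), $|\mathcal G|=N_k$ and $|\mathcal G_{1\ell}|=N_{k+1}$. Proposition 4 gives
$$\tau^2/\rho\asymp|\mathcal S|N_k/N_{k+1}^2.\tag{9}$$

*The first family.* A graph counted by $N_{k+2}$ has two deficiencies in $H$ and two in $L$. Join a deficient vertex of $L$ to a new neighbor $z\in H$. If $z$ was not deficient, pivot from the remaining deficiency in $L$ to $z$. This shows that $N_{k+2}\preceq|\mathcal S|$. With $\gamma_k=\log_2(N_{k+1}/N_k)$, we therefore have
$$\tau^2/\rho\succeq2^{\gamma_{k+1}-\gamma_k},\qquad\rho\ge2^{\gamma_k}.$$

In a matrix with the $k$th margins $(\mathbf r,\mathbf s)$, count the 0s in the upper left $i\times(t-i)$ block together with the 1s in the complementary lower right block. The total is
$$i(t-i)+\sum_{u>i}r_u-\sum_{y\le t-i}s_y.$$
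This vanishes for the staircase, and so is at most $k$. Hence, for $i<i'$, at most $k$ columns have a 0 in row $i$ and a 1 in row $i'$.

Rows beyond the $k$th keep their original sums. So (3) gives $\varphi(i',i)\ge4$ when $i>k$ and $i'=i+4(k+1)\le t$. By Lemma 10(ii), some pair of rows has $\varphi\ge2^{t/(4k+4)-2}$. Deleting a 1 from the row whose sum was raised, and using Lemma 3(v) in the matrix case, we get $\gamma_k\ge t/(4k+4)-O(\log t)$.

Thus $\sqrt t\le\gamma_k\le t^2$ for $k\le t^{1/4}$, and some $k$ in this range has $\gamma_{k+1}\ge(1-o(1))\gamma_k$. For this $k$ we have $\tau=\rho^{1/2-o(1)}$.

*The second family.* Take $k=0$. The orientation of the staircase is acyclic, with its $2t$ vertices in a line and the two classes alternating. So $\mathcal G$ has a single member $F$. As in [4], the members of $\mathcal G_{1\ell}$ are obtained from $F$ by reversing a directed path from the first vertex of the line to the last. Such a path skips vertices in consecutive pairs. The paths therefore correspond to the sets of disjoint dominoes on a strip of $2t-2$ cells, and $2^{t-1}\le N_1\le4^t$.

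In the proof of Lemma 8, the sets $G_i\oplus F$ and $F_i\oplus F$ are disjoint. Both $G_i$ and $F_i$ are near $\mathcal B$, and hence, by the pivots of Lemma 3, near $\mathcal G_{1\ell}$. So Lemma 5 shows that $|\mathcal S|\preceq\delta N_1^2$, where $\delta$ is the probability that two independent uniform paths share at most a certain bounded number of arcs.

Mark $\lfloor(2t-2)/3\rfloor$ windows of two adjacent cells, separated by single cells. Given all the dominoes that do not meet a window, the probability that none meets it is at least $1/8$. The path then uses the arc joining its two cells. Hence the number of shared arcs dominates a binomial variable with success probability $1/64$, and $\delta\le e^{-ct}$ for some $c>0$.

By (9), $\tau^2\preceq\rho e^{-ct}$. Since $2^{t-1}\le\rho\preceq16^t$, the assertion follows. ∎

**Remark:** The value of $\theta$ given by the proof is very small. Proposition 14 shows that the best value is below $1/2$, but we have not determined it.
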